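# Power Laws and a Cost Threshold in Navigation Games on Sparse Hyperbolic Disks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network whose nodes buy only the links they need for greedy routing can still develop hubs. Gulyás et al. observed this in a game played by $N$ random points of a hyperbolic disk, with radial density proportional to $\sinh(\alpha r)$. For $\alpha=1$ they estimated the average out-degree to lie between 1 and 4. For other $\alpha>1/2$ they inferred the degree exponent $2\alpha+1$ from a lower bound and simulations. Here we analyse the equilibria rigorously as $N\to\infty$ and the number of players per unit area tends to zero. For every $\alpha>1/2$ the out-degree distribution converges to a law whose cumulative tail is asymptotic to $(C_\alpha/k)^{2\alpha}$. The average out-degree converges to a constant larger than 2 and at most $4-2/(4\alpha-1)$. For $0<\alpha\le1/2$ it converges to 2, which is asymptotically the least possible value in any metric space.

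---

In many networks a message can find its destination without a map, by moving at each step to the neighbour that seems closest to it [1,2]. Hyperbolic geometry ties this ability to network structure. Joining random points of a hyperbolic disk whenever they are close enough produces power-law degrees and strong clustering [3,4]. In those models, however, the connection rule is prescribed.

Gulyás, Bíró, Kőrösi, Rétvári and Krioukov [5] asked what happens when each node instead buys as few links as navigation allows. For uniformly scattered players, their approximate calculation confines the average degree to $[1,4]$ and gives degree exponent $\gamma=3$ and clustering decaying as $1/k$. For non-uniform layouts they obtain only a lower bound on degrees. Their simulations suggest that $\gamma=2\alpha+1$, and that the network is cheapest as $\gamma$ approaches 2.

Later work has studied the compulsory links of hyperbolic navigable graphs [6], games that also charge for stretch [7], and navigable graphs in high dimension [8]. Lenzner and Machaira [9] treat the same objective in general and Euclidean metrics. They show that directed equilibria are socially optimal, and they bound the price of anarchy of an undirected variant. To our knowledge, the asymptotic structure of the random hyperbolic equilibria has remained undetermined. The obstacle is that each degree is the optimum of a set cover problem, so links cannot be treated one pair at a time.

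Here we show that, at vanishing density, this problem becomes a covering problem for random intervals on a line. We use this to prove the conjectured exponent, in cumulative form, for all $\alpha>1/2$. We also improve both bounds on the average degree, and show that $\alpha=1/2$ is exactly where the limiting cost reaches its absolute minimum.

## Results

**Game definition.** As in [5], $N$ players are placed independently in a hyperbolic disk of radius $R$, with uniform angles and radial density
$$\rho(r)=\frac{\alpha\sinh(\alpha r)}{\cosh(\alpha R)-1}.$$
We allow any $\alpha>0$. The mean density is $\delta=N/(2\pi(\cosh R-1))$. The *sparse limit* is $N\to\infty$ and $\delta\to0$ with $\alpha$ fixed. It includes the customary scaling $R=2\ln N+O(1)$.

Each player buys directed links. A message moves to the out-neighbour closest to its target, and is lost if no out-neighbour is strictly closer than its current holder. A player pays the number of its links if it can reach everyone, and pays infinity otherwise.

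**Nash equilibria of the game.** We say that $v$ *covers* $t$ for $u$ if $t$ lies in the half-plane
$$H(u,v)=\{t:\ d(v,t)<d(u,t)\}.$$
A *cover* for $u$ is a set of players that together cover all players other than $u$. The equilibria are exactly the profiles of minimum covers [5,9]. Indeed, equilibrium costs are finite, because a player may link to everyone. Finite cost requires a cover, and once all other players use covers, any cover gives finite cost.

The *degree* $k_u$ is the out-degree of $u$, as in the calculations of [5]. It is the same in all equilibria, and $\bar k$ denotes its average. Other quantities may depend on the equilibrium, and [5] selects the *shortest equilibrium*, which has least total link length.

Ignoring directions, let $k'_u$ be the number of neighbours of $u$. Let $cl_u$ be the number of triangles at $u$ divided by $\binom{k'_u}{2}$, with $cl_u=0$ if $k'_u=1$. We write $\mathbb P_y$ and $\mathbb E_y$ for conditioning a given player $u$ on $y\le R-r_u\le y+1$.

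**Structure of the equilibrium networks.**

**Theorem 1.** *The following hold in the sparse limit.*

*(a) The average degree $\bar k$ converges in probability to a constant $\kappa_\alpha$ depending only on $\alpha$, and*
$$\kappa_\alpha=2\quad(\alpha\le\tfrac12),\qquad\qquad 2<\kappa_\alpha\le4-\frac2{4\alpha-1}\quad(\alpha>\tfrac12).$$

*(b) For $\alpha>1/2$ there is a constant $C_\alpha$ such that*
$$\lim_{y\to\infty}\lim_{N\to\infty}\mathbb E_y\left|k_ue^{-(R-r_u)/2}-C_\alpha\right|=0,\qquad \frac12+\frac1{4\alpha}\le\frac{C_\alpha}{2\alpha-1}\le2-\frac1{2\alpha}.$$

*(c) For $\alpha>1/2$ and each fixed $k\ge1$, the fraction of players with $k_u\ge k$ converges in probability to a number $\bar F_\alpha(k)$, and*
$$\bar F_\alpha(k)=(1+o(1))\,(C_\alpha/k)^{2\alpha}\qquad(k\to\infty).$$
*In the shortest equilibrium, with probability tending to one, the fraction with $k'_u\ge k$ lies between $\bar F_\alpha(k)/2$ and $Kk^{-2\alpha}$, where $K$ depends only on $\alpha$.*

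*(d) For $\alpha>1/2$ the expected average clustering stays bounded away from zero, whichever equilibrium is chosen. In the shortest equilibrium, for each $\eta>0$ there is $K$ such that, for all large $y$,*
$$\liminf_{N\to\infty}\mathbb P_y\left(K^{-1}\le k'_u\,cl_u\le K\right)\ge1-\eta.$$

*(e) For $\alpha\le1/2$, the fraction of players with $k_u=k'_u=1$ in the shortest equilibrium tends to one in probability. Its average clustering therefore tends to zero.*

The table compares these limits with [5].

| Quantity | Gulyás et al. [5] | Theorem 1 |
|---|---|---|
| Average degree, $\alpha=1$ | in $[1,4]$ | a limit in $(2,10/3]$ |
| Hub degree divided by $e^{(R-r)/2}$, $\alpha=1$ | mean in $[1/2,2]$ | concentrated at a constant in $[3/4,3/2]$ |
| Degree tail, $\alpha>1/2$, $\alpha\ne1$ | lower bound, simulations | asymptotic to $(C_\alpha/k)^{2\alpha}$ |
| Hub clustering of order $1/k$ | $\alpha=1$, assuming independent links | all $\alpha>1/2$, shortest equilibrium |
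| Cheapest layouts | $\gamma$ near 2, in simulations | exactly $\alpha\le1/2$ |

The bounds in (a) and (b) become sharp as $\alpha\downarrow1/2$, where $\kappa_\alpha\to2$ and $C_\alpha/(2\alpha-1)\to1$. No other geometry is asymptotically cheaper, since $\bar k\ge2-2/N$ in every metric space (Appendix 1).

**The role of the density.** The hypothesis $\delta\to0$ cannot be dropped. At fixed density the uniform model has no power-law tail.

**Proposition 2.** *For $\alpha=1$ and fixed $\delta>0$ there are $K,c>0$ such that $\mathbb P(k_u>k)\le Ke^{-c\sqrt k}$ for all $N$ and $k$.*

## Discussion

Our results have several limitations. The degree law is proved for the cumulative distribution, and not for the individual probabilities $P(k)$. The constants $\kappa_\alpha$ and $C_\alpha$ for $\alpha>1/2$ are characterised and bounded, but not evaluated. The simulated average degree $2.27$ for $\alpha=1$ in [5] lies within our range. We do not compute the average clustering, and we give no convergence rates. In particular, (e) says nothing about networks of a few thousand nodes, for which [5] reports strong clustering at $\alpha=1/2$.

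The threshold has a simple origin. Give each player the weight $e^{(R-r)/2}$. The limiting weight distribution has finite mean exactly when $\alpha>1/2$. With finite mean, a typical player's choice depends on a bounded neighbourhood, and some local patterns force more links than a spanning tree would need. With infinite mean, a typical player lies well inside the territory of one other player, and a single link suffices.

## Methods

**Geometry.** We picture the plane in the Klein model, where geodesics are chords. Points of the bounding circle are called *ideal*. A half-plane is determined by its arc of ideal points, and half-planes are nested exactly when their arcs are. A half-plane that misses the centre lies in the sector spanned by its arc.

**Probability.** We use three standard results.

- By Skorokhod's theorem, convergence in distribution on a Polish space can be realised as almost sure convergence.
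- The Mecke formula [10] expresses the expected sum of a function over tuples of distinct Poisson points as an integral, against the intensity, of its expectation with that tuple inserted.
- By Kingman's theorem [11], a nonnegative, integrable, stationary and ergodic subadditive process $X_{m,n}$ has $X_{0,n}/n$ converging in $L^1$ to a constant.

A Poisson variable of mean $\lambda$ has $L^p$ norm at most $K_p(1+\lambda)$. Constants $K,c>0$ may change from line to line, and "whp" means with probability tending to one.

**Borrowed ideas.** The reduction to set cover, the compulsory link to each player from its nearest neighbour, and the use of nested coverage areas come from [5]. Greedy routing on Delaunay graphs is due to Bose and Morin [12]. The rescaling in Appendix 2 is standard for random hyperbolic graphs [3,13]. Multiplicatively weighted Voronoi diagrams arise as low-density hyperbolic limits in [14], and subadditivity is applied to other random covering problems in [15].

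## Appendix 1 - Three comparison graphs

This appendix is deterministic.

**Lemma 1.** *Let $T$ be a minimum spanning tree of a finite metric space. No player covers, for $u$, two $T$-neighbours of $u$. Hence $k_u\ge\deg_T(u)$ and $\bar k\ge2-2/N$.*

*Proof.* Delete an edge $ut$ of $T$. If $d(v,t)<d(u,t)$, then $v$ lies in the component of $t$, since otherwise adding $vt$ would give a shorter tree. These components are disjoint for different neighbours $t$ of $u$. ∎

A third player $z$ *blocks* the pair $(u,v)$ if $H(u,z)\supseteq H(u,v)$.

**Lemma 2.** *Player $z$ blocks $(u,v)$ if and only if it lies in every closed disk having $u$ and $v$ on its boundary. The unblocked pairs thus form an undirected graph $G$. It contains the shortest equilibrium, in which therefore $k_u\le k'_u\le M_u:=\deg_G(u)$.*

*Proof.* The disk condition says that $d(z,t)\le d(u,t)$ for all $t$ on the bisector of $u$ and $v$. Blocking implies this by continuity. Conversely, if it holds, the open half-plane $H(z,u)$ contains $u$ and misses the bisector. It is then disjoint from the open set $H(u,v)$, which must lie in $H(u,z)$.

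The disk with diameter $uv$ shows that a blocker has $d(u,z)<d(u,v)$. Replacing $v$ by $z$ therefore shortens a cover for $u$ without enlarging it. ∎

The *Voronoi cell* of a player is the set of points to which it is a closest player. The *Delaunay graph* joins players whose cells share a side. It is planar. It is also contained in $G$, because an interior point of the common side of $u$ and $v$ is the centre of a closed disk through them containing no other player. A *breakpoint* is an ideal point at which a side ends.

**Lemma 3.** *Each $k_u$ is at most the Delaunay degree of $u$. If there are $N\ge2$ players, $E_D$ Delaunay edges and $B$ breakpoints, then $E_D\le3N-3-B$ and $B\le2N-2$.*

*Proof.* The cell of $u$ is convex and is cut out by its sides. Every other player lies outside it, and so is covered by a Delaunay neighbour of $u$.

Suppose the diagram has $V$ interior vertices. Euler's formula for the closed Klein disk reads $(V+B)-(E_D+B)+N=1$. Counting ends of sides gives $2E_D\ge3V+B$. Eliminating $V$ gives the first inequality, and $E_D=N-1+V\ge N-1$ then gives the second. ∎

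## Appendix 2 - The local limit

**Coordinates.** Put $\beta=2\alpha$ and measure angles from player 1. To a point $v$ assign
$$x_v=N\phi_v/(2\pi)\in(-N/2,N/2],\qquad w_v=e^{(R-r_v)/2}.$$
For $1\le z\le e^{R/2}$ and $r=R-2\ln z$, the weight of a player satisfies
$$\mathbb P(w_v>z)=\frac{\sinh^2(\alpha r/2)}{\sinh^2(\alpha R/2)}\le z^{-\beta}.$$
In the sparse limit $R\to\infty$, so this probability converges to $z^{-\beta}$.

Let $\Pi$ be the Poisson process on $\mathbb R\times[1,\infty)$ with intensity $dx\,\beta w^{-\beta-1}dw$. Let $W$ be independent of $\Pi$, with $\mathbb P(W>z)=z^{-\beta}$ for $z\ge1$. Its mean $\mu$ equals $\beta/(\beta-1)$ if $\beta>1$, and is infinite otherwise.

Give the other players, and the points of $\Pi$, labels according to their order on either side of $x=0$. The Poisson approximation of the binomial and Skorokhod's theorem give a coupling in which, almost surely, $w_1\to W$ and the coordinates of each fixed label converge.

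For points at angular separation $\phi$,
$$\cosh d(v,t)=\cosh(r_v+r_t)\sin^2\tfrac\phi2+\cosh(r_v-r_t)\cos^2\tfrac\phi2.$$
Define $q(v,t)>0$ by $q(v,t)^2=2(N/\pi)^2e^{-R-r_t}\cosh d(v,t)$. Then $v$ covers $t$ for $u$ exactly when $q(v,t)<q(u,t)$. With $\|x\|=(N/\pi)|\sin(\pi x/N)|$, the inequality $Ne^{-R}/\pi\le\delta$ gives
$$0\le q(v,t)^2-\frac{\|x_v-x_t\|^2}{w_v^2}\le\delta^2\left(w_v^2+\frac{w_t^4}{w_v^2}\right).\tag{1}$$
Letting $r_t\to\infty$ extends $q$ and (1) to ideal points, with $w_t=0$. For these points, $q(v,t)<q(u,t)$ describes the arc of $H(u,v)$.

**The limit game.** Add a *root* $(0,w)$ to $\Pi$. Say that $v$ covers the location $x$ for $u$ if $|x-x_v|/w_v<|x-x_u|/w_u$. For the root this means
$$|x-x_v|<\frac{|x|}{w}\,w_v,\quad\text{or equivalently}\quad\left|\frac1x-\frac1{x_v}\right|<\frac{w_v}{w|x_v|}.\tag{2}$$
In the coordinate $1/x$, the point $v$ thus covers an open interval $I_v$ centred at $1/x_v$. Define blocking by containment, as before. Comparing centres and radii shows that $z$ blocks $(u,v)$ exactly when
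$$w_u|x_v-x_z|+w_v|x_u-x_z|\le w_z|x_u-x_v|.\tag{3}$$

Let $D(w)$ be the least size of a cover for the root, and $M(w)$ the number of points whose pair with the root is unblocked. If $\beta>1$, only finitely many intervals exceed any given length. Every interval then lies in an unblocked one, so $D(w)\le M(w)$.

**Convergence.** We record three facts about the coupling.

(F1) For fixed labels, and for ideal points with fixed $x_t$, equation (1) gives $q(v,t)\to|x_v-x_t|/w_v$. For fixed $u,v$, the function $|x-x_v|/w_v-|x-x_u|/w_u$ has two zeros and changes sign at each. The two ends of the arc of $H(u,v)$ therefore converge to these zeros. Almost surely the limit has no ties, so each covering or blocking relation among fixed labels eventually agrees with the limit.

(F2) Of the two half-planes bounded by the bisector of two fixed players, that of the lighter player misses the centre. Its arc converges to a bounded interval. The heavier player is therefore the closer of the two to every point with $|x_t|$ large enough, uniformly for large $N$.

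(F3) Let $\beta>1$ and fix $L,\lambda$. Consider the event that some player with $|x_v|>L'$ has $q(v,t)\le\lambda$ at some point with $|x_t|\le L$. Its probability tends to zero as $L'\to\infty$, uniformly in $N$. Indeed, for $L'\ge2L$, equation (1) gives $q(v,t)\ge|x_v|/(\pi w_v)$. The expected number of such players is thus at most $2\mathbb E(\pi\lambda W-L')^+$. The same bound holds for $\Pi$.

**Lemma 4.** *Let $\alpha>1/2$. Whp, $k_1=D(W)$, and the $G$-neighbours of player 1 have the same labels as those of the root $(0,W)$, which are finite in number. In particular $M_1=M(W)$ whp. The pairs $(k_1,M_1)$ and $(k_2,M_2)$ of two given players are asymptotically independent.*

*Proof.* Discard an event of arbitrarily small probability. By (F2) we can choose $L$ so that some player $g$, heavier than player 1 and with $|x_g|<L$, eventually covers everything with $|x|\ge L$. At ideal points with $|x_t|\le L$ we eventually have $q(1,t)\le L+1$. By (F3) we can choose $L'\ge2L$ so that no *far* player, meaning one with $|x_v|>L'$, covers any of these ideal points.

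In both models, $g$ then blocks every far player. Far players can be replaced by $g$, both in covers and as blockers. The set of remaining labels is finite and eventually constant, so (F1) proves the claim about $G$.

Let $S$ be a set of remaining labels. Suppose $S$ contains a point heavier than the root. Then (F2) leaves only finitely many targets to check, so $S$ is eventually a cover exactly when it is one in the limit. Otherwise $S$ covers a bounded set in the limit and misses some fixed label, which it eventually misses in the finite model too. Hence $k_1=D(W)$ whp.

Finally, the separation of players 1 and 2 in the coordinate $x$ tends to infinity in probability. Their surroundings converge jointly to independent copies of $(W,\Pi)$, and the argument applies to both. ∎

## Appendix 3 - Degree of a given node

Throughout Appendices 3–5, $\beta>1$. Let $M(w,S)$ count the points with $|x_v|\ge Sw$ whose pair with the root is unblocked.

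**Lemma 5.** *There is $a>0$ such that, for all $p\ge1$, $w\ge1$ and $S\in\{1,2,4,\dots\}$,*
$$\|M(w,S)\|_p\le K(wS^{-a}+\ln2w),\qquad\|M(w)\|_p\le Kw,$$
*where $K$ depends only on $\beta$ and $p$.*

*Proof.* Choose $\theta$ with $1/\beta<\theta<1/(\beta-1)$. Then $a=\theta\beta-1$ and $b=1-\theta(\beta-1)$ are positive.

Take a power of two $s$ with $S\le s\le w^{1/\theta}$, and put $h=s^\theta\le w$. Cut $[sw,2sw]$ into segments of length between $sh/2$ and $sh$. By (3), a point of weight at least $3h$ blocks every point of weight at most $h$ in its segment, because
$$w\cdot sh+h\cdot2sw=3h\cdot sw.$$

The number of points of weight above $h$ in $[sw,2sw]$ is Poisson with mean $ws^{-a}$. A segment has no point of weight at least $3h$ with probability at most $e^{-cs^b}$, independently of its points of weight at most $h$. By Minkowski's inequality, the number of unblocked points in $[sw,2sw]$ has $L^p$ norm at most
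$$K(1+ws^{-a})+Ksw\,e^{-cs^b/p}\le K'(1+ws^{-a}).$$
Summing over $s$ and both signs of $x$ gives the required bound for $Sw\le|x|\le w^{1+1/\theta}$.

For the remaining points, let $g$ be the point of weight at least $3w$ with least $|x_g|$. The value $X=|x_g|$ is exponential with mean $(3w)^\beta/2$. Since $I_g\supseteq(-2/X,2/X)$, the point $g$ blocks every $v$ with $|x_v|>X\max(1,w_v/w)$. Given $X$, the candidates other than $g$ fall into two groups:

- those with $X<|x_v|\le Xw_v/w$, whose number is Poisson with mean $2Xw^{-\beta}/(\beta-1)$;
- those with $w^{1+1/\theta}<|x_v|<X$, whose number is Poisson with mean at most $2(X-w^{1+1/\theta})^+$.

The first mean has bounded $L^p$ norm. The second has norm at most $Kw^\beta\exp(-cw^{1+1/\theta-\beta})$, which is bounded because $1+1/\theta>\beta$. This proves the first estimate. For the second, take $S=1$ and add all points with $|x|<w$. ∎

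**The covering density.** For $s>0$, give each point of $\Pi$ the *$s$-interval* $(x_v-sw_v,x_v+sw_v)$. Let $\mathcal N_s(J)$ be the least number of $s$-intervals needed to cover the points located in an interval $J$. Let $\mathcal N_0(J)$ be the number of these points.

These quantities are subadditive in $J$. By Kingman's theorem, $\mathcal N_s(J)/|J|$ converges in $L^1$ to a constant $\chi(s)$ as $|J|\to\infty$. The function $\chi$ is nonincreasing, with values in $[0,1]$. Define
$$C_\alpha=2\int_0^\infty\chi(s)\,ds.$$

**Lemma 6.** *$C_\alpha$ satisfies the bounds in Theorem 1(b).*

*Proof.* A given location lies in no $s$-interval of weight above $w$ with probability $\exp(-2s\mu w^{1-\beta})$. Call a point a *peak* if it lies in the interval of no heavier point, and *isolated* if it lies in no interval but its own. Their densities are
$$p_1(s)=\mathbb E\,e^{-2s\mu W^{1-\beta}},\qquad p_0(s)=e^{-2s\mu}.$$
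Since $\mathbb EW^{\beta-1}=\beta$, we have $2\int_0^\infty p_1=\beta-1$ and $2\int_0^\infty p_0=(\beta-1)/\beta$.

For the lower bound, give isolated points charge 1 and all other peaks charge $1/2$. We claim that each interval contains total charge at most 1. This is clear unless the interval of some point $z$ contains a peak $v\ne z$. In that case $v$ is not isolated and is heavier than $z$. So $z$ lies in the interval of $v$ and has no charge. There is at most one such peak on each side of $z$, since the heavier of two on the same side would cover the lighter. This proves the claim, and hence $\chi\ge(p_1+p_0)/2$.

For the upper bound, assign to each location the heaviest interval containing it, if there is one. The assignment changes only at endpoints lying in no heavier interval, and these have density $2p_1$. Among them, the right endpoints lying in no interval at all have density $p_0$, and each begins an unassigned stretch. Thus $\mathbb E\mathcal N_s(J)\le1+(2p_1-p_0)|J|$, and $\chi\le2p_1-p_0$.

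Integration gives $(\beta-1)(1+1/\beta)/2\le C_\alpha\le(\beta-1)(2-1/\beta)$. ∎

**Lemma 7.** *$D(w)/w\to C_\alpha$ in $L^1$ as $w\to\infty$.*

*Proof.* Fix a positive integer $n$ and a power of two $S$. Cut $[-Sw,Sw]$ into $2nS$ pieces of length $w/n$. Let $D_J$ be the least number of points of $\Pi$ that cover, for the root, all targets in the piece $J$. If $i/n\le|x|/w\le(i+1)/n$ on $J$, then (2) gives
$$\mathcal N_{(i+1)/n}(J)\le D_J\le\mathcal N_{i/n}(J).\tag{4}$$
We claim that
$$\sum_JD_J-4nS\ \le\ D(w)\ \le\ \sum_JD_J+M(w,S)+2.\tag{5}$$

Work in the coordinate $1/x$, where the pieces are delimited by $2nS$ cut points. A minimum cover has at most two intervals over any location, since among three intervals with a common point one lies in the union of the other two. An interval meeting $j$ pieces contains at least $j-1$ cut points. Counting incidences between intervals and pieces proves the left inequality.

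The targets outside the pieces lie in $(-1/(Sw),1/(Sw))$, and each lies in an unblocked interval. Keep all unblocked intervals centred in this range. Of those centred to its right, keep one reaching furthest left, and do the symmetric thing on the other side. These at most $M(w,S)+2$ intervals cover all such targets, proving the right inequality.

The upper and lower Riemann sums produced by (4) differ by at most $2/n$. So (5) and Lemma 5 give
$$\limsup_{w\to\infty}\ \mathbb E\left|\frac{D(w)}w-2\int_0^S\chi\right|\le\frac2n+KS^{-a}.$$
Let $n\to\infty$ and then $S\to\infty$. ∎

## Appendix 4 - Degree distribution

**Proof of Theorem 1(c).** By Lemma 4, the fraction of players with $k_u\ge k$ has mean tending to $\bar F_\alpha(k):=\mathbb P(D(W)\ge k)$ and variance tending to zero. Likewise, the fraction with $M_u\ge k$ converges in probability to $\mathbb P(M(W)\ge k)$.

Substituting $w=kz$ gives
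$$k^\beta\bar F_\alpha(k)=\int_{1/k}^\infty\mathbb P\big(D(kz)\ge k\big)\,\beta z^{-\beta-1}\,dz.$$
By Lemma 7, the probability in the integrand tends to 1 for $z>1/C_\alpha$ and to 0 for $z<1/C_\alpha$. Fix $p>\beta$. Lemma 5 and Markov's inequality give
$$\mathbb P(D(kz)\ge k)\le\mathbb P(M(kz)\ge k)\le\min(1,Kz^p).$$
By dominated convergence the integral tends to $C_\alpha^\beta$. The same bound gives $\mathbb P(M(W)\ge k)\le Kk^{-\beta}$, and the claim about $k'_u$ follows from Lemma 2. ∎

To pass to expectations we must rule out a few players buying a large share of the links. Planarity does this.

**Lemma 8.** *$\lim_{k\to\infty}\limsup_{N\to\infty}\mathbb E[k_1\mathbf 1\{k_1>k\}]=0$.*

*Proof.* Let $U=\{u:k_u>k\}$, and let $U'$ consist of $U$ and its Delaunay neighbours. The Delaunay graph induced on $U'$ is planar, so Lemma 3 gives $\sum_{u\in U}k_u\le6|U'|$.

A member of $U'$ is either within $j$ places of $U$ in the angular order, or has a $G$-neighbour more than $j$ places away. Hence
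$$\mathbb E[k_1\mathbf 1\{k_1>k\}]\le6(2j+1)\,\mathbb P(k_1>k)+6\,\mathbb P(1\text{ has a $G$-neighbour more than $j$ places away}).$$
Apply Lemma 4, letting $N$, then $k$, then $j$ tend to infinity. ∎

Part (c) and Lemma 8 show that $\bar k$ converges in probability and in mean to
$$\kappa_\alpha:=\mathbb ED(W).$$

**Proof of Theorem 1(b).** For fixed $y\ge0$, the conditioning event has positive limiting probability. By Lemmas 4 and 8, the inner limit equals
$$\mathbb E\left[\,|D(W)/W-C_\alpha|\ \middle|\ e^{y/2}\le W\le e^{(y+1)/2}\right].$$
This tends to zero by Lemma 7. The bounds on $C_\alpha$ are Lemma 6. ∎

## Appendix 5 - Clustering

**Forced triangles.** A *motif* is a quadruple $v_1,v_2,v_3,v_4$ in $\Pi$ with the following properties:

- the offsets $x_{v_i}-x_{v_1}$ are within $0.01$ of $0,9,12,14$;
- the weights are within $0.01$ of $10,6,1.5,1.5$;
- every other point $v$ has $|x_v-x_{v_1}|>30w_v$.

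The region excluded by the last condition has finite intensity measure $60\mu$. Motifs therefore form a stationary ergodic process of positive intensity. If $Z(w)$ counts the motifs located within $[w,1.1w]$, then $Z(w)/w$ converges in probability to a positive constant.

Consider such a motif, and a root of weight $w\ge100$. On the motif, $1\le|x|/w\le1.1$. From (2) and the limiting values of $q$ we read off four statements.

1. For the root, the only covering relations between distinct motif points are that $v_1$ covers $v_2$, and $v_2$ covers $v_3$ and $v_4$.
2. No outside point covers a motif point, and no motif point covers an outside point. Indeed, an outside point $v$ is at horizontal distance $h>15w_v$ from each motif point. Covering $v$ would require $h<10.01(1.1+h/w)$, and hence $h<13$.
3. The player nearest to $v_2$ is $v_1$. The ratio $|x_v-x_{v_2}|/w_v$ is below $0.91$ for $v=v_1$, and at least 1 for the root and all other points.
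4. The root is closer to $v_1$ than to $v_2$, and closer to $v_2$ than to $v_3$ or $v_4$. This follows by comparing the ratios $x_{v_i}/w_{v_i}$.

On the event $W\ge100$, these statements hold whp in the finite model for all $Z(W)$ motifs. Here (F1) handles fixed labels, (F2) handles distant targets of the motif points, and (F3) handles distant competitors.

By 1 and 2, every cover for player 1 contains $v_1$. A cover without $v_2$ contains both $v_3$ and $v_4$, which can be replaced by $v_2$. So every minimum cover also contains $v_2$. By 3, player $v_1$ must link to $v_2$. Player 1 therefore lies on at least $Z(W)$ triangles that belong to every equilibrium.

**An upper bound on triangles.** For $v\in\Pi$, let $Y(v)$ count the heavier points whose pair with $v$ is not blocked by a point of $\Pi$. By (3), a blocker of such a pair has weight at least $w_v$. The map
$$(x,w')\mapsto\big((x-x_v)/w_v^\beta,\ w'/w_v\big)$$
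preserves (3) and sends the heavier points to a copy of $\Pi$. For an inserted point $v$, the variable $Y(v)$ thus has the law of $M(1)$.

Let $\Delta(w)$ be the sum of $Y(v)$ over all $v$ whose pair with the root is unblocked. Condition (3) is homogeneous in $x$, so an inserted point $v$ has this property with probability $e^{-|x_v|f(w,w_v)}$ for some function $f>0$. The Mecke formula and the Cauchy–Schwarz inequality give
$$\mathbb E\Delta(w)\le\|M(1)\|_2\ \mathbb E\int_{\mathbb R}e^{-|x|f(w,W)/2}\,dx=2\|M(1)\|_2\ \mathbb EM(w)\le Kw.$$
Charge each triangle at player 1 to the lighter of its other two vertices. By Lemma 4 and (F1), player 1 lies whp on at most $\Delta(W)$ triangles of $G$.

**Proof of Theorem 1(d).** The forced triangles show that, for some $c>0$ and all large $N$, an expected fraction at least $c$ of the players lie on a triangle in every equilibrium. By Lemma 3, $\sum_uk'_u\le12N$, so at most $12N/j$ players have $k'_u>j$. The expected average clustering is therefore at least $(c-12/j)/j^2$, which is positive for large $j$.

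Now take the shortest equilibrium and fix $\eta>0$. Combine Lemmas 2, 4, 5 and 7 with the two triangle estimates and Markov's inequality. They give $K$ such that, for all large $y$, both $k'_1$ and the number of triangles at player 1 lie in $[w_1/K,Kw_1]$ with $\mathbb P_y$-probability at least $1-\eta-o(1)$. Twice the number of triangles divided by $k'_1-1$ equals $k'_1\,cl_1$, so the claim follows. ∎

## Appendix 6 - Average degree

**The strict lower bound for $\alpha>1/2$.** Suppose $W\ge100$ and $Z(W)\ge1$, an event of positive probability. By statements 1 and 4 of Appendix 5, the side $1v_2$ is strictly the longest in the triangle $1v_1v_2$. Likewise, $1v_i$ is strictly the longest side of $1v_2v_i$ for $i=3,4$. None of these three sides belongs to the minimum spanning tree $T$.

Thus $v_2$ lies in every minimum cover for player 1 but covers no $T$-neighbour of it. By Lemma 1, $k_1\ge\deg_T(1)+1$ whp on this event, and $k_1\ge\deg_T(1)$ always. Since $\mathbb E\deg_T(1)=2-2/N$, we obtain $\kappa_\alpha>2$.

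**The upper bound for $\alpha>1/2$.** Delete player 1, and let $B$ count the breakpoints of the remaining players. They form a sample of the same model in the sparse limit, so Lemma 3 gives
$$\kappa_\alpha\le6-2\liminf_{N\to\infty}\mathbb EB/N.\tag{6}$$
By rotational symmetry, $\mathbb EB/N$ is the expected number of breakpoints with $x\in[0,1]$.

The *owner* of an ideal point $\xi$ is the remaining player minimising $q(v,\xi)$. By (F1) and (F3), for fixed $\xi$ it has whp the label of the point of $\Pi$ minimising $|\xi-x_v|/w_v$. Two consecutive points of a grid in $[0,1]$ with different owners enclose a breakpoint.

In $\Pi$, only finitely many points own part of $[0,1]$, because $\mu<\infty$. Refining the grid and applying Fatou's lemma gives $\liminf\mathbb EB/N\ge\nu$, where $\nu$ is the intensity of changes of owner in $\Pi$.

A change occurs at $\xi$ when two points, of weights $w>w'$, lie at $\xi\pm sw$ and $\xi\pm sw'$ for some $s>0$, and no point has $|\xi-x_v|<sw_v$. The last event has probability $e^{-2s\mu}$. The map from $(\xi,s)$ to the two positions has Jacobian $w+w'$ for two choices of signs and $w-w'$ for the other two. These sum to $4w$. With $W'$ an independent copy of $W$, the Mecke formula gives
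$$\nu=\mathbb E\big[4W\mathbf 1\{W>W'\}\big]\int_0^\infty e^{-2s\mu}ds=\frac{\mathbb E\max(W,W')}{\mu}=\frac{2\beta}{2\beta-1}.$$
The last step uses $\mathbb E\min(W,W')=2\beta/(2\beta-1)$. Substituting in (6) gives $\kappa_\alpha\le4-2/(4\alpha-1)$.

**The case $\alpha\le1/2$.** We show that $M_1=1$ whp. Fix $\eta>0$. The other players have at most $2N$ breakpoints, and the angle of player 1 is uniform and independent of them. With probability at least $1-4\eta$, no breakpoint has $|x|\le\eta$. A single player $v$ then owns this whole arc. By convexity, its cell in the diagram without player 1 contains the half-plane spanned by the arc.

Since $\mathbb EW=\infty$, almost surely $\inf_{z\in\Pi}|\xi-x_z|/w_z=0$ for $\xi=\pm\eta$. On the other hand, $q(1,\pm\eta)\to\eta/W>0$. So whp some player, and hence $v$, has a smaller value of $q$ than player 1 at each of the ideal points $\pm\eta$.

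At the ideal point $x=0$,
$$q(z,0)^2=(N/\pi)^2e^{-R}\left(e^{r_z}\sin^2\tfrac{\phi_z}2+e^{-r_z}\cos^2\tfrac{\phi_z}2\right).$$
This exceeds $q(1,0)^2$ whenever $z$ is heavier than player 1. For lighter $z$, equation (1) gives $q(z,0)\ge\|x_z\|/w_1$, whose minimum over $z$ stays bounded away from zero in the coupling. Meanwhile $q(1,0)\le\delta w_1\to0$. Hence $q(1,0)<q(v,0)$ whp.

Let $P$ be the closed half-plane complementary to $H(1,v)$. Its arc contains 0 but neither of $\pm\eta$, so $P$ lies in the above cell of $v$. For $t\in P$ and any third player $z$,
$$d(1,t)\le d(v,t)\le d(z,t).$$
Thus $H(1,z)\subseteq H(1,v)$ for every such $z$, and $M_1=1$. As $\eta$ was arbitrary, this holds whp. Markov's inequality and Lemma 2 now give Theorem 1(e).

The Delaunay graph is a planar subgraph of $G$, so
$$E_D\le N+3\,|\{u:M_u>1\}|=N+o(N)$$
in probability. Lemmas 1 and 3 give $\bar k\to2$. This completes the proof of Theorem 1. ∎

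## Appendix 7 - Fixed density

**Proof of Proposition 2.** We may assume that $N\ge4$ and that $k$ is large. Let $\Lambda$ be the intersection of all closed disks having the players $u$ and $v$ on their boundary.

First, $\Lambda$ lies in the disk of radius $R$. If $r_u\ge r_v$, the segment from the origin to $u$ meets the bisector of $u$ and $v$. The disk centred at the meeting point and passing through $u$ lies within distance $r_u$ of the origin.

Next we bound the area of $\Lambda$. In the upper half-plane model, place $u$ and $v$ at $(\mp h,1)$, where $h=\sinh(d(u,v)/2)$. The disks through them have the form $x^2+y^2\le h^2+1+2\lambda(y-1)$ with $\lambda>0$. All of them contain $\{y\ge1,\ x^2+y^2\le h^2+1\}$, whose hyperbolic area is
$$\int_{-h}^h\left(1-\frac1{\sqrt{1+h^2-x^2}}\right)dx=2h-2\arctan h\ge2h-\pi.$$

By Lemma 2 and $(N-2)/N\ge1/2$, the expected number of $G$-neighbours of $u$ beyond distance $\ell$ is at most
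$$\int_\ell^\infty2\pi\delta\sinh(r)\,e^{-\delta(\sinh(r/2)-\pi/2)}\,dr\le K\exp(-ce^{\ell/2}).$$
Choose $\ell$ so that $\pi\delta e^\ell=k/2$. Given the position of $u$, the number of other players within distance $\ell$ is binomial with mean at most $k/2$. By Chernoff's bound it exceeds $k$ with probability at most $e^{-k/6}$. Adding the two estimates and using $k_u\le M_u$ proves the proposition. ∎
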